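# APPROXIMATE ZEROS OF REAL POLYNOMIAL OPERATORS UNDER THE CENTER GAMMA CONDITION

Claude

*Autonomous unpublished manuscript*

**Abstract**

We ask whether the center gamma condition alone gives Smale's estimate $\|x_{n+1}-x_n\|\le 2^{1-2^n}\beta$ for Newton's method, where $\beta$ is the length of the first step. We consider polynomial operators of degree at most $d$ between real Banach spaces that satisfy this condition, with constant $\gamma_0$, on the ball of radius $1/(4\gamma_0)$ about the starting point. The best bound on $\beta\gamma_0$ that guarantees the estimate is found up to a factor $1+o(1)$ as $d\to\infty$. It equals $d^{-(\log 2+o(1))/\log\log d}$, so it tends to zero more slowly than every negative power of $d$. For a fixed bound $\beta\gamma_0\le\alpha\le 1/24$, the worst-case number of steps preceding an approximate zero is of order $\log d$.

**AMS (MOS) Subject Classification Codes:** 65J15, 65H10, 41A17, 49M15.

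**Key Words:** *Newton's method, Banach space, approximate zero, center gamma condition, polynomial operator, semilocal convergence, Bernstein's inequality.*

## 1. Introduction

Let $F$ be a continuously Fréchet-differentiable operator from an open subset of a Banach space $X$ into a Banach space $Y$. Our subject is the speed with which Newton's method

$$x_{n+1}=x_n-F'(x_n)^{-1}F(x_n)\qquad(n\ge0)\tag{1.1}$$

approaches a solution of $F(x)=0$. Put $\beta=\|F'(x_0)^{-1}F(x_0)\|$. Following Smale [10], we call $x_0$ an *approximate zero* if (1.1) is well defined and

$$\|x_{n+1}-x_n\|\le 2^{1-2^n}\beta\qquad(n\ge0).\tag{1.2}$$

Open and closed balls are denoted by $U$ and $\bar U$, and $\log$ is the natural logarithm.

For analytic $F$, Smale introduced

$$\gamma(F,x_0)=\sup_{j\ge2}\big\|F'(x_0)^{-1}F^{(j)}(x_0)/j!\big\|^{1/(j-1)}$$

and proved (1.2) when $\beta\gamma(F,x_0)$ is below an absolute constant. Wang and Han improved his constant.

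**Theorem 1.1** [12]. *Let $F$ be analytic on $U(x_0,1/\gamma)$, where $\gamma=\gamma(F,x_0)$. If $\beta\gamma\le3-2\sqrt2$, then (1.1) converges to a zero of $F$. If $\beta\gamma\le(13-3\sqrt{17})/4$, then $x_0$ is an approximate zero.*

Wang (see [11]) replaced analyticity by the gamma condition

$$\|F'(x_0)^{-1}F''(x)\|\le\frac{2\gamma}{(1-\gamma\|x-x_0\|)^3},\tag{1.3}$$

which an analytic operator satisfies with $\gamma=\gamma(F,x_0)$. Argyros [1] combined a Lipschitz form of (1.3) with a second condition, whose constant $\gamma_0$ may be smaller than $\gamma$. We state it on a ball of fixed size.

**Definition 1.2.** Let $\gamma_0>0$ and $\omega(t)=(1-t)^{-2}-1$. The operator $F$ satisfies the *center gamma condition* at $x_0$ if its domain contains $\bar U(x_0,1/(4\gamma_0))$, the operator $F'(x_0)$ is invertible, and on that ball

$$\|F'(x_0)^{-1}[F'(x)-F'(x_0)]\|\le\omega(\gamma_0\|x-x_0\|).\tag{1.4}$$

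In [1], and in later refinements such as [9], a center condition is used together with a second hypothesis on $F'$. Center conditions alone are known to give convergence, with majorizing sequences that converge linearly [2], [6], [7]. This leaves a natural question: **can $\gamma$ be replaced by $\gamma_0$ in the criterion for (1.2)?**

Over the complex field, Cauchy's estimate shows that it can, with a smaller constant (Remark 2.5). We answer the question for real polynomial operators, by which we mean continuous polynomials between real Banach spaces.

Let $A_d$ be the supremum of the numbers $A$ with the following property: $x_0$ is an approximate zero whenever a real polynomial operator of degree at most $d$ satisfies the center gamma condition at $x_0$ with $\beta\gamma_0\le A$. Define

$$\Theta_d=\max_{m=1,2,\dots}\big(2^{2^m}d\big)^{-1/(m+2)}.\tag{1.5}$$

**Theorem 1.3.** *For every $d\ge2$ we have $A_d\ge\min\{1/20,\ \Theta_d/(4+6\Theta_d)\}$. As $d\to\infty$,*

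$$A_d=(1+o(1))\,\frac{\Theta_d}{4}=d^{-(\log2+o(1))/\log\log d}.\tag{1.6}$$

*Formula (1.6) remains true if only $X=Y=\mathbf R$ is allowed in the definition of $A_d$.*

Compared with the earlier results, we obtain:

- (a) a criterion for (1.2) whose threshold for $\beta\gamma_0$ is $d^{-o(1)}$. On the same class, criteria that need (1.3) on $\bar U(x_0,\beta)$ with $\beta\gamma<1$ cannot go beyond $O(d^{-1/2})$. The center-Lipschitz criterion of [3] cannot go beyond $O(d^{-1/3})$ (Example 2.6);
- (b) the asymptotic optimality of this threshold, including the factor $1/4$. In particular, no positive bound on $\beta\gamma_0$ gives (1.2) for all real analytic operators;
- (c) upper and lower bounds of order $\log d$ for the worst-case number of steps preceding an approximate zero, when $\beta\gamma_0\le\alpha$ for a fixed $\alpha\in(0,1/24]$ (Theorem 3.3).

The gain concerns high degrees. The numerical constants have not been optimized, and for small $d$ the earlier criteria can be better. Bounds for $\gamma(F,x_0)$ itself in terms of real supremum norms and the degree appear in [5]. By (a), Theorem 1.3 cannot be obtained by inserting a bound of that kind into Theorem 1.1.

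## 2. Semilocal Convergence Analysis for Polynomial Operators

Put $\alpha=\beta\gamma_0$. The case $\alpha=0$ is trivial, so let $0<\alpha\le1/20$, and set

$$\theta=\frac{4\alpha}{1-6\alpha}\le\frac27,\qquad \rho=\frac{\alpha}{1-2\alpha}\le\frac1{18}.\tag{2.1}$$

Replacing $F$ by $x\mapsto\gamma_0F'(x_0)^{-1}F(x_0+x/\gamma_0)$ changes neither the degree nor the validity of (1.2). In the three lemmas of this section we therefore assume

$$x_0=0,\quad F'(0)=I,\quad\|F(0)\|=\alpha\le\tfrac1{20},\quad\|F'(x)-I\|\le\omega(\|x\|)\ \text{ for }\|x\|\le\tfrac14.\tag{2.2}$$

We write $h_n=\|x_{n+1}-x_n\|$. The first lemma is of a known type [2], [6], [7]. We prove it because its constants matter here.

**Lemma 2.1.** *Under (2.2), the iteration (1.1) is well defined, remains in $\bar U(0,\rho)$ and converges to a zero of $F$. Moreover, $\|F'(x)^{-1}\|\le8/7$ on that ball, and*

$$h_n\le\alpha\theta^n/4\qquad(n\ge1).\tag{2.3}$$

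**Proof.** Let $w=\omega(\rho)<1$. Since $(1-\rho/2)(1-7\rho/2)\le1-4\rho+2\rho^2$, we have

$$\frac{2w}{1-w}=\frac{4\rho(1-\rho/2)}{1-4\rho+2\rho^2}\le\frac{4\rho}{1-7\rho/2}=\frac{4\alpha}{1-11\alpha/2}\le\theta.$$

The Banach lemma gives $\|F'(x)^{-1}\|\le1/(1-w)\le1+\theta/2\le8/7$ on $\bar U(0,\rho)$. If $x_n$ and $x_{n+1}$ lie in this ball, then

$$F(x_{n+1})=\int_0^1\big[F'(x_n+t(x_{n+1}-x_n))-F'(x_n)\big](x_{n+1}-x_n)\,dt.\tag{2.4}$$

For $n=0$, the convexity of $\omega$ gives $\|F(x_1)\|\le\alpha w/2$, so $h_1\le\alpha\theta/4$. For $n\ge1$ we get $\|F(x_{n+1})\|\le2wh_n$, so $h_{n+1}\le\theta h_n$. The induction never leaves the ball, because

$$\alpha+\sum_{n\ge1}\frac{\alpha\theta^n}4=\alpha\Big(1+\frac{\alpha}{1-10\alpha}\Big)\le\alpha(1+2\alpha)\le\rho.$$

The sequence is therefore a Cauchy sequence, and $F(x_n)\to0$. ■

Next we use the linear estimate for $m$ steps and the quadratic estimate afterwards.

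**Lemma 2.2.** *Assume (2.2), and let $F'$ have Lipschitz constant $L$ on $\bar U(0,\rho)$. Let $m\ge1$ be an integer.*

*(i) If $\theta^m2^{2^m}\le8$ and $L\alpha\theta^m2^{2^m}\le7$, then $x_0$ is an approximate zero.*

*(ii) If $L\alpha\theta^m\le7/2$, then $x_m$ is an approximate zero.*

**Proof.** By (2.4) and Lemma 2.1, $h_{n+1}\le ch_n^2$ with $c=4L/7$. Together with (2.3), this gives

$$h_n\le h_m(ch_m)^{2^{n-m}-1}\quad(n\ge m),\qquad ch_m\le L\alpha\theta^m/7,\tag{2.5}$$

which proves (ii).

Under the hypotheses of (i), the concave function $s\mapsto s\log_2(1/\theta)+3-2^s$ is nonnegative at $s=0$ and at $s=m$, hence on $[0,m]$. Thus (2.3) gives $h_n\le2^{1-2^n}\alpha$ for $1\le n\le m$. For $n\ge m$, (2.5) gives

$$h_n\le2^{1-2^m}\alpha\cdot2^{-(2^n-2^m)}=2^{1-2^n}\alpha.\qquad■$$

To estimate $L$ we use Bernstein's inequality [4, Section 5.1]: a real polynomial $p$ of degree at most $n$ satisfies $|p'(0)|\le n\max_{[-1,1]}|p|$. We localize it by a standard device of approximation theory. For odd $N$, the function

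$$S_N(\tau)=\frac{\sin(N\arcsin\tau)}{N\tau}$$

is an even polynomial of degree $N-1$, and

$$S_N(0)=1,\qquad|S_N(\tau)|\le\min\{1,\ 1/(N|\tau|)\}\quad(|\tau|\le1).\tag{2.6}$$

**Lemma 2.3.** *Let $F$ be a real polynomial operator of degree at most $d$, where $d\ge2$, satisfying (2.2). Then $\|F''(x)\|\le6+36d\|x\|$ for $\|x\|\le1/18$.*

**Proof.** Let $r=\|x\|$. Take unit vectors $y,z\in X$ and a functional $f\in X^*$ of norm one. Then

$$P(\tau)=f\big([F'(x+\tau y/6)-I]z\big)$$

is a real polynomial of degree at most $d-1$. We have $r+1/6\le2/9$, and $\omega(s)\le3s$ on $[0,2/9]$. Hence $|P(\tau)|\le3r+|\tau|/2$ on $[-1,1]$.

Let $N$ be the odd member of $\{d-1,d\}$. The product $PS_N$ has degree at most $d+N-2\le2N$. By (2.6), it is bounded by $3r+1/(2N)$ on $[-1,1]$. Its derivative at $0$ is $P'(0)=f(F''(x)(y,z))/6$. Bernstein's inequality now gives $|P'(0)|\le6Nr+1\le6dr+1$. ■

We can now prove the main semilocal result.

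**Theorem 2.4.** *Let $F$ be a real polynomial operator of degree at most $d$, where $d\ge2$. Suppose that it satisfies the center gamma condition at $x_0$ with $\alpha=\beta\gamma_0\le1/20$, and let $\theta$ be given by (2.1). Then (1.1) converges to a zero of $F$, and the following hold.*

*(i) The point $x_0$ is an approximate zero if, for some integer $m\ge1$,*

$$(1+d\theta^2)\,\theta^m\,2^{2^m}\le3.\tag{2.7}$$

*This is the case whenever $\alpha\le\Theta_d/(4+6\Theta_d)$.*

*(ii) The point $x_m$ is an approximate zero for every $m\ge1$ such that $(1+d\theta^2)\theta^m\le1$.*

**Proof.** Normalize as in (2.2). Convergence follows from Lemma 2.1. By Lemma 2.3 we may take $L=6+36d\rho$. Since $\alpha\le\rho\le\theta/4$,

$$L\alpha\le\tfrac3{10}+\tfrac94d\theta^2\le\tfrac94(1+d\theta^2).$$

Lemma 2.2 now gives (ii) and the sufficiency of (2.7).

The inequality $\alpha\le\Theta_d/(4+6\Theta_d)$ is equivalent to $\theta\le\Theta_d$. Assume it, and let $m$ attain the maximum in (1.5), so that $d\,\Theta_d^{m+2}2^{2^m}=1$. The left side of (2.7) is then at most $1+1/(d\Theta_d^2)$. The first term in (1.5) shows that $d\Theta_d^2\ge(d/16)^{1/3}\ge1/2$, so (2.7) holds. ■

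**Remark 2.5.** For a holomorphic operator between complex spaces satisfying (2.2), Cauchy's estimate on discs of radius $1/4-1/18=7/36$ gives $L\le\frac{36}{7}\omega(1/4)=4$. Lemma 2.2(i) then applies with $m=1$ for all $\alpha\le1/20$. The dependence on the degree is therefore a feature of the real case.

We end the section by comparing Theorem 2.4 with the earlier criteria.

**Example 2.6.** Let $N$ be even, $d=N+2$ and $4\pi/N\le\beta\le1/20$. Define

$$F(x)=x-\beta-2\int_0^xt\cos(N\arcsin t)\,dt.$$

This polynomial has degree $d$ and satisfies (1.4) with $x_0=0$ and $\gamma_0=1$. At the positive zeros of $\cos(N\arcsin x)$ we have $|F''(x)|\ge2Nx$. Consecutive zeros are at most $\pi/N$ apart, so $|F''(x)|\ge N\beta/2$ at some $x\in[\beta/4,\beta/2]$.

If (1.3) holds on $\bar U(0,\beta)$ with $\beta\gamma<1$, it follows that $16\gamma\ge N\beta/2$. Hence $N\beta^2<32$.

Similarly, the Lipschitz and center-Lipschitz constants of $F'$ on this ball satisfy $L\ge N\beta/2$ and $L_0\ge2$. Kantorovich's condition $2L\beta\le1$ [8] therefore forces $N\beta^2\le1$. The criterion of [3] exploits $L_0$ in the first step, as our case $m=1$ does. It requires $\beta\sqrt{L_0L}$ to lie below an absolute constant, and so forces $N\beta^3=O(1)$.

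For instance, let $d=10^6$ and $\beta=0.006$. Then $N\beta^2>32$, so no $\gamma$ with $\beta\gamma<1$ is available. The left side of (2.7) with $m=3$ is less than $2.5$, so $0$ is an approximate zero.

## 3. Optimality of the Semilocal Bounds

We construct polynomials for which each of the two phases in Lemma 2.2 is nearly as slow as estimated there. The derivative has a narrow peak at each of $x_1,\dots,x_{m-1}$ and a steep slope at the zero. Since the iterates depend on where the peaks are, we place the peaks by a fixed point argument.

**Lemma 3.1.** *Let $m\ge2$ be an integer and let $0<a\le\eta\le1/24$. Put*

$$\lambda=(1-6\eta)^m,\qquad v_0=a,\qquad v_n=(4a)^{n+1}/16\quad(n\ge1).$$

*Let $M$ be an odd integer with $v_m\le1/M\le v_{m-1}$. Then there is a real polynomial $F$ of degree at most $440m^2M/(\eta\lambda^2)$ with*

$$F(a)=0,\qquad|F'(x)-1|\le2|x|\quad(|x|\le1),\tag{3.1}$$

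*whose Newton errors $u_n=a-x_n$, starting from $x_0=0$, satisfy*

$$0<u_{n+1}\le4a\,u_n\qquad(n\ge0),\tag{3.2}$$

$$(1-6\eta)\frac{v_{n+1}}{v_n}\le\frac{u_{n+1}}{u_n}\le\frac{v_{n+1}}{v_n}\qquad(0\le n<m),\tag{3.3}$$

$$u_{n+1}\ge\frac{a\eta M}{8}\,u_n^2\qquad(n\ge m).\tag{3.4}$$

By (3.1), condition (1.4) holds with $\gamma_0=1$ on all of $(-1,1)$. By (3.2), we have $\beta<a$ and

$$\tfrac56u_n\le h_n\le u_n.\tag{3.5}$$

**Proof.** *Step 1: the construction.* Let $N$ be the least odd integer with

$$N\ge\frac{216\,mM}{\eta\lambda^2},\tag{3.6}$$

and put $K(t)=S_N(t/2)^2$. Then $K(0)=1$, and (2.6) gives

$$0\le K(t)\le\min\Big\{1,\frac4{N^2t^2}\Big\}\quad(|t|\le2),\qquad\int_{-2}^2K(t)\,dt\le\frac8N.\tag{3.7}$$

From the identity

$$\tau S_N'(\tau)=\frac{\cos(N\arcsin\tau)}{\sqrt{1-\tau^2}}-S_N(\tau)$$

we get $|S_N'(\tau)|\le3/|\tau|$ for $0<|\tau|\le1/2$. Consequently

$$|K'(t)|\le\frac{12}{Nt^2}\qquad(0<|t|\le1).\tag{3.8}$$

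Let $\sigma(x)=\sin\big(M\arcsin\frac{x-a}2\big)$, a polynomial of degree $M$. For $\xi$ in the cube $Q=[-1/18,1/18]^{m-1}$, define

$$\varphi(x)=(1-\eta)\Big[2\prod_{j=1}^{m-1}\big(1-K(x-\xi_j)\big)-1\Big]+\eta\,\sigma(x),$$

$$g(x)=2x\varphi(x),\qquad F(x)=\int_a^x(1-g(t))\,dt.$$

We have $|\varphi|\le1$ on $[-1,1]$, which gives (3.1). Also $\deg F\le2mN\le440m^2M/(\eta\lambda^2)$.

Since $0<|F(0)|\le a+a^2<1/20$, Lemma 2.1 applies for every $\xi\in Q$. The iterates therefore lie in $[-1/18,1/18]$, where $F'\ge8/9$. Thus $\xi\mapsto(x_1,\dots,x_{m-1})$ is a continuous map of $Q$ into itself. By Brouwer's theorem we may fix $\xi$ so that $\xi_j=x_j$ for $1\le j<m$. Then

$$\varphi(x_j)\le-(1-2\eta)\quad(1\le j<m),\qquad\varphi(x)\ge1-2\eta-2\sum_{j=1}^{m-1}K(x-x_j)\quad(|x|\le1).\tag{3.9}$$

Whenever $x_n<a$, let $\bar g_n$ be the mean of $g$ over $[x_n,a]$. Then $F(x_n)=-u_n(1-\bar g_n)$, so

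$$\frac{u_{n+1}}{u_n}=\frac{\bar g_n-g(x_n)}{1-g(x_n)}.\tag{3.10}$$

*Step 2: the linear phase.* We prove (3.3) by induction. For $n=0$ we have $g(0)=0$, and (3.7) and (3.9) give

$$(1-2\eta)a-32m/N\le\bar g_0\le a.$$

Since $1/M\le v_{m-1}\le a$, inequality (3.6) gives $32m/N\le\eta a$. As $v_1/v_0=a$, this proves (3.3) for $n=0$.

Let $1\le n<m$, and assume (3.3) for the smaller indices. Then

$$\lambda/M\le\lambda v_n\le u_n\le v_n\le a^2,$$

so $a(1-\eta)\le x_n<a$. By (3.7) and (3.9),

$$-2a\le g(x_n)\le-2a(1-3\eta),\qquad 2a(1-3\eta)-\frac{32am}{Nu_n}\le\bar g_n\le2a.$$

Here $32m/(Nu_n)\le32mM/(N\lambda)\le\eta$. Hence the numerator in (3.10) lies in $[4a(1-4\eta),\,4a]$, and the denominator lies in $[1,\,1+2\eta]$. The quotient therefore lies in $[4a(1-6\eta),\,4a]$. This proves (3.3), and with it (3.2) for $n<m$.

*Step 3: the quadratic phase.* Let $x\in[x_m,a]$. For $1\le j<m$,

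$$1\ge x-x_j\ge u_{m-1}-u_m\ge\tfrac56u_{m-1}\ge\frac{5\lambda}{6M}.$$

By (3.6)–(3.8),

$$K(x-x_j)\le\frac{6M^2}{N^2\lambda^2}\le\frac1{4m},\qquad|K'(x-x_j)|\le\frac{18M^2}{N\lambda^2}\le\frac{\eta M}{12m}.$$

The first bound and (3.9) give $\varphi(x)>0$. The second shows that the first term of $\varphi$ has derivative at most $\eta M/6$ in absolute value.

Since $|x-a|\le v_m\le1/M$, we have $|M\arcsin\frac{x-a}2|\le\pi/4$, and so $\sigma'(x)\ge M/3$. It follows that $\varphi'(x)\ge\eta M/6$. Using $x\ge a(1-a)$, we obtain

$$0<g(x)\le2a,\qquad g'(x)=2\varphi(x)+2x\varphi'(x)\ge\frac{a\eta M}4.$$

If $x_n\in[x_m,a)$, then (3.10) now yields

$$\frac{a\eta M}8\,u_n\le\frac{u_{n+1}}{u_n}\le\frac{2a}{1-2a}\le4a.$$

In particular $x_{n+1}\in[x_m,a)$. Induction gives (3.2) and (3.4) for all $n\ge m$. ■

**Theorem 3.2.** *Let $k=\log_2\log d$. Then $\log(1/\Theta_d)\sim(\log d)/k$ as $d\to\infty$. For every sufficiently large $d$, there is a real polynomial in one variable, of degree at most $d$, that satisfies (1.4) on $(-1,1)$ with $x_0=0$, $\gamma_0=1$ and*

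$$\beta<\tfrac14k^{5/k}\,\Theta_d,$$

*and for which $x_0$ is not an approximate zero.*

**Proof.** Write $\ell=\log d=2^k$, so that

$$\log(1/\Theta_d)=\min_{m\ge1}\frac{\ell+2^m\log2}{m+2}.$$

The choice $m=\lfloor k-\log_2k\rfloor$ gives the value $(1+o(1))\ell/k$. If $m\le k+1$, the quotient is at least $\ell/(k+3)$. If $m>k+1$, it is at least $2^{k+1}(\log2)/(k+3)\ge\ell/(k+3)$, because $2^s/(s+2)$ increases for $s\ge1$. This proves the first assertion.

Now let $d$ be large, and make the following choices:

- $a=\frac14k^{5/k}\Theta_d$;
- $M$ is the largest odd integer not exceeding $d/(2^{18}k^3)$;
- $m$ is the least index with $v_m\le1/M$, where $v_n$ is as in Lemma 3.1;
- $\eta=1/(12m)$.

Since $\log(1/(4a))\sim\ell/k$ and $\log M\sim\ell$, we have $m\sim k$. For large $d$ it follows that $2\le m\le2k$ and $a\le\eta\le1/24$. Also $\lambda=(1-\frac1{2m})^m\ge\frac12$. Lemma 3.1 supplies a polynomial with $\beta<a$ and degree at most

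$$21120\,m^3M\le2^{18}k^3M\le d.$$

Put $\kappa=a\eta M/8$. By (3.3), $u_m\ge v_m/2$. By (1.5), $d\,\Theta_d^{m+2}\ge2^{-2^m}$. Therefore

$$\kappa u_m\ge\frac{M(4a)^{m+2}}{12288\,m}\ge\frac{M\,k^{5(m+2)/k}}{12288\,m\,d}\;2^{-2^m}.$$

The last fraction is $k^{1+o(1)}$, so it exceeds $2$ for large $d$. Then (3.4) gives

$$\kappa u_n\ge(\kappa u_m)^{2^{n-m}}\ge2^{2^{n-m}}\,2^{-2^n}\qquad(n\ge m).$$

By (3.5), $2^{2^n}h_n\to\infty$, so (1.2) fails. ■

**Proof of Theorem 1.3.** The lower bound for $A_d$ is Theorem 2.4(i). For large $d$, that bound and Theorem 3.2 give

$$\frac{\Theta_d}{4+6\Theta_d}\le A_d\le\frac{k^{5/k}\,\Theta_d}4,$$

and the upper bound comes from $X=Y=\mathbf R$. Since $\Theta_d\to0$, $k^{5/k}\to1$ and $1/k=(\log2)/\log\log d$, formula (1.6) follows. ■

Finally, we keep the bound on $\beta\gamma_0$ fixed and let the degree grow. Let $\nu(\alpha,d)$ be the least $n$ such that $x_n$ is an approximate zero for every real polynomial operator of degree at most $d$ that satisfies the center gamma condition at $x_0$ with $\beta\gamma_0\le\alpha$.

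**Theorem 3.3.** *Let $0<\alpha\le1/24$, $\mu=4\alpha(1-6\alpha)^2$ and $\theta=4\alpha/(1-6\alpha)$. Then*

$$\frac1{\log(1/\mu)}\le\liminf_{d\to\infty}\frac{\nu(\alpha,d)}{\log d}\le\limsup_{d\to\infty}\frac{\nu(\alpha,d)}{\log d}\le\frac1{\log(1/\theta)}.$$

*The ratio of the two outer bounds tends to $1$ as $\alpha\to0$.*

**Proof.** The upper bound follows from Theorem 2.4(ii), since $\theta$ increases with $\alpha$.

For the lower bound, use Lemma 3.1 with $a=\eta=\alpha$. Given $m\ge2$, let $M$ be the least odd integer with $M\ge1/v_{m-1}$. Then $M\le2/v_{m-1}=32(4\alpha)^{-m}\le1/v_m$, so the lemma applies. It gives a polynomial of degree at most $14080\,m^2/(\alpha\mu^m)$. For large $d$, take the largest $m$ for which this number is at most $d$. Then $m\sim(\log d)/\log(1/\mu)$.

Fix $j\ge1$, depending only on $\alpha$, such that $\mu^j/5>2^{1-2^j}$. For $0\le n\le m-j$, estimates (3.3) and (3.5) give

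$$\frac{h_{n+j}}{h_n}\ge\frac56(1-6\alpha)^j\,\frac{v_{n+j}}{v_n}\ge\frac5{24}\big(4\alpha(1-6\alpha)\big)^j>2^{1-2^j}.$$

Thus none of $x_0,\dots,x_{m-j}$ is an approximate zero, and $\nu(\alpha,d)>m-j$. The last assertion holds because $\log(1/\mu)$ and $\log(1/\theta)$ both equal $\log(1/(4\alpha))+O(\alpha)$. ■

**Remark 3.4.** The degree plays no role in the local setting of [1, Section 3]. Suppose that (1.4) is imposed at a zero $x^*$ with constant $\delta_0$, and let $e_n=\delta_0\|x_n-x^*\|\le1/4$. The usual estimate gives

$$e_{n+1}\le\frac{e_n\,\omega(e_n)+\int_0^{e_n}\omega(t)\,dt}{1-\omega(e_n)}=\frac{(3-2e_n)\,e_n^2}{1-4e_n+2e_n^2},$$

which is already quadratic. When the center is $x_0$, the derivative may still oscillate by about $4\beta\gamma_0$ near the zero. Only the degree limits how rapidly it does so, and this is the source of (1.6).
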